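# Optimal Order of Convergence of the Directed Consensus Algorithm on Networks with Long Branches

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a network made of long path branches, optimizing the symmetric weights of the continuous-time consensus algorithm gains only a constant factor. Here the optimization is carried out over all nonnegative, time-invariant, directed weights that preserve the average and whose sum is at most the number $N$ of agents. The networks are obtained from a fixed graph by replacing some of its edges with branches, each containing at least a fixed fraction of the agents. It is shown that the least consensus time has order $N^{1+1/D}$ for an explicit integer $D$. If some branch is a bridge, then $D=1$. Otherwise $D-1$ is the largest total Betti number, in the continuum limit, of a subnetwork that omits a branch and has each of its own branches on a cycle. The optimal spectral convergence rate has order $N^{-1-1/D}$ when $D>1$, and order $N^{-2}$ up to a logarithm when $D=1$. For a cycle with one chord and two arcs of comparable length, the optimal time has order $N^{4/3}$, compared with $N^{3/2}$ for the weights studied previously.**

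***Index Terms*—Distributed Consensus Algorithm, Convergence Rate, Diffusion System, Non-Reversible Markov Chain, Betti Numbers**

## I. Introduction

In the distributed consensus algorithm, agents compute the average of their initial states by exchanging information with their neighbours. The average is preserved exactly when the weights are balanced [2], and the main design problem is to find the weights that converge fastest. Equivalently, one seeks the fastest Markov chain on a given graph with uniform stationary distribution. For symmetric weights this is a convex problem [3], [4]. For directed weights the rate is governed by the spectrum of a non-normal matrix, and convexity is lost.

Jafarizadeh [1] has studied networks formed by a lattice core and long path branches. In the continuum limit the branches obey diffusion equations, and a spatially variable diffusion parameter is faster than a constant one. The resulting weights are globally optimal for the symmetric star, while for other topologies the core and the branches are optimized separately. With a bounded weight budget per agent, all of these rates have order $N^{-2}$. This leaves open how fast such a network can be made, and how the answer depends on its topology.

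Faster convergence can be obtained by enlarging the state space [5], [6], but less is known when the network is kept as it is. Gerencsér [7] has shown that directed weights cannot improve the order $N^2$ of the mixing time on a cycle. Boczkowski, Peres and Sousi [8] have obtained order $N^{3/2}$ on two glued cycles, using Diophantine properties of the holding probabilities. The same exponent appears for a cycle with one random chord [9]. Closest to the present work, Feng and Gerencsér [10] have proved that a walk with fixed bias on a cycle with $m$ random chords mixes in time of order $N^{1+1/(m+1)}$. Polynomially many interconnections are treated in [11]. The results of [8]–[11] concern particular weights and do not bound what other weights could achieve.

In this paper we determine the optimal order of the consensus time over all balanced weights, for every fixed arrangement of a core and branches of comparable length. The exponent is given by a topological index $D$. For a cycle with $m$ chords we have $m+2\le D\le 2m+1$, so the optimum is polynomially faster than the walk in [10] for every $m\ge1$.

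As in [8]–[10], our weights let cycles with mismatched travel times spread the state, while diffusion fills the gaps. The new feature is that they use two different speeds. The matching bound is obtained by locating an eigenvalue near the imaginary axis for an arbitrary choice of weights.

Section II gives the model and the main theorem. Section III bounds the convergence rate, and Section IV constructs weights that attain the bound. Particular topologies are treated in Section V, and Section VI concludes. The lemmas are proved in the appendices.

## II. Continuous-Time Consensus Algorithm with Directed Weights

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed finite connected multigraph. Its edges are divided into a nonempty set $\mathcal B$ of *branches* and a possibly empty set of *core edges*, which form a simple graph. The network is obtained by replacing each $e\in\mathcal B$ with a path of $n_e$ links. It has $N$ agents, and we assume
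$$n_e\ge\kappa N\qquad(e\in\mathcal B)$$
for a fixed $\kappa>0$. Throughout, $N$ is sufficiently large. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\mathcal G$, $\mathcal B$ and $\kappa$.

Each ordered pair of adjacent agents has a weight $w_{xy}\ge0$, and the state update equation is
$$\frac{dX}{dt}=LX,\qquad (Lf)(x)=\sum_y w_{xy}\big(f(y)-f(x)\big).\tag{1}$$
The weights are *admissible* if
$$\sum_y w_{xy}=\sum_y w_{yx}\ \text{ for every }x,\qquad \sum_{x,y}w_{xy}\le N.\tag{2}$$

Let $\lambda_1=0,\lambda_2,\dots,\lambda_N$ be the eigenvalues of $-L$. The *convergence rate* is $\gamma=\min_{j\ge2}\operatorname{Re}\lambda_j$. The *consensus time* $T$ is the least time by which $\max X-\min X$ has been halved for every initial state. In terms of the Markov chain generated by $L$, it is the mixing time
$$T=\inf\Big\{t:\ \max_{x,y}\|e^{tL}(x,\cdot)-e^{tL}(y,\cdot)\|_{\rm TV}\le\tfrac12\Big\}.$$
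Applying the definition to eigenvectors gives
$$\gamma T\ge\ln2.\tag{3}$$
We assume that $L$ is irreducible, since otherwise $\gamma=0$ and $T=\infty$. We write $\gamma^*=\sup\gamma$ and $T^*=\inf T$, taken over admissible weights.

Number the agents on a branch $0,\dots,n$. By (2), the *drift* $c=w_{j-1,j}-w_{j,j-1}$ does not depend on $j$. We orient the branch so that $c\ge0$, and put
$$\Theta_j=w_{j,j-1},\qquad w_j=w_{j-1,j}=\Theta_j+c,\qquad \rho_j=\Theta_j/w_j.$$
With $\xi=j/n$, equation (1) on the branch is a discretization of
$$\partial_tQ=\frac cn\,\partial_\xi Q+\frac1{n^2}\,\partial_\xi\big(\Theta(\xi)\,\partial_\xi Q\big),$$
and the diffusion system of [1] is the case $c=0$. Our proofs deal directly with (1). The drift on branch $e$ is denoted by $c_e$, and $c_{\min}=\min_{e\in\mathcal B}c_e$. The budget gives $c_e\le1/\kappa$.

For a subgraph $H$ of $\mathcal G$, let $b_0(H)$ be the number of its components that contain a branch. Let $b_1(H)$ be the cycle rank of $H$ minus the cycle rank of the graph formed by its core edges. These are the Betti numbers of the continuum limit of $H$, in which core edges shrink to points and isolated points are discarded. We put $b=b_0+b_1$ and $\beta=b_1(\mathcal G)$.

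We call $H$ *cyclic* if each of its branches lies on a cycle of $H$. If $\mathcal G$ is cyclic, its *index* is
$$D=1+\max\{\,b(H):\ H\text{ is cyclic and omits at least one branch}\,\},\tag{4}$$
where the empty subgraph is allowed. If $\mathcal G$ is not cyclic, we put $D=1$.

**Theorem 1.** *For the networks and admissible weights defined above,*
$$T^*\asymp N^{1+1/D}.$$
*If $D>1$, then $\gamma^*\asymp N^{-1-1/D}$. If $D=1$, then $N^{-2}\lesssim\gamma^*\lesssim N^{-2}\log N$. The upper bound on $T^*$ and the lower bound on $\gamma^*$ are attained by weights with $\sum_yw_{xy}\le\frac12$ at every agent.*

**Remark 1.** Let $\mathcal G$ be cyclic. The number $b_1(H)$ is the dimension of the space of restrictions to $\mathcal B$ of circulations in $H$. Hence every $H$ in (4) has $b_0(H)\le b_1(H)\le\beta-1$.

Now take a cyclic subgraph, delete one branch, and then delete all branches that no longer lie on a cycle. The result is cyclic, $b_1$ has dropped by exactly one, and $b_0$ has dropped by at most one. Consequently
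$$b(H)\le D+1\quad\text{for every cyclic }H.\tag{5}$$
The same two observations show that $D=1$ if $\beta=1$, and that
$$\beta+1\le D\le2\beta-1\quad\text{if }\beta\ge2.\tag{6}$$

## III. Upper Bound on the Convergence Rate

In this section the weights are admissible and otherwise arbitrary. For a subpath $I$ of a branch, let $\rho_I$ be the product of the $\rho_j$ over its links. A branch with $n$ links is called *diffusive* if $c=0$, or if it has a subpath $I$ of at least $n/20$ links with $\rho_I\ge\frac12$.

**Lemma 1.** *If some branch is diffusive, then $T\gtrsim N^2$ and $\gamma\lesssim N^{-2}\log N$.*

The proof is in Appendix B. The next lemma, proved in Appendix C, shows that slow transport forces a small eigenvalue, although $L$ need not be normal. It involves Kemeny's constant $\mathcal K=\sum_{j\ge2}1/\lambda_j>0$.

**Lemma 2.** *If no branch is diffusive, then $\mathcal K+N/c_{\min}\lesssim1/\gamma$.*

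When transport is fast, a different obstruction appears. There is a wave that fits around all the cycles almost exactly, and it decays slowly.

**Lemma 3.** *There are constants $C_1,C_2\ge1$ with the following property. If $C_2N^{-1/D}\le g\le c_{\min}$, then there exist a real $\omega\ge3C_1g/N$ and a complex function $f$ with $|f|\equiv1$ such that*
$$\sum_x|Lf(x)-i\omega f(x)|\le C_1g.$$

**Lemma 4.** *Suppose that $|f|\equiv1$, that $\omega$ is real, and that $\sum_x|Lf(x)-i\omega f(x)|\le N\eta$, where $0<\eta\le1/(200\mathcal K)$. Then $L$ has an eigenvalue within distance $2\eta$ of $i\omega$.*

These lemmas are proved in Appendices D and E.

*Proof of the upper bounds on $\gamma^*$ and the lower bound on $T^*$.* If some branch is diffusive, Lemma 1 suffices. Otherwise put $g=C_2N^{-1/D}$ and $\eta=C_1g/N$, and suppose that $\gamma>Ag/N$ for a large constant $A$. Lemma 2 then gives $c_{\min}\ge g$ and $\eta\mathcal K\le1/200$.

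By Lemmas 3 and 4, $L$ has an eigenvalue within $2\eta$ of a point $i\omega$ with $\omega\ge3\eta$. This eigenvalue is not zero, so $\gamma\le2\eta$. In either case
$$\gamma\le\max(A,2C_1)\,g/N\lesssim N^{-1-1/D},$$
and (3) gives the bound on $T$. ∎

**Remark 2.** Suppose that every drift, and at least one weight on every core edge, is bounded below by a positive constant. Then $H_s=\mathcal G$ for all small $s$ in (17) below, and the same proof gives $\gamma\lesssim N^{-1-1/\beta}$. This is the exponent found in [10]. By (6), such weights are never optimal when $\mathcal G$ is cyclic and $\beta\ge2$.

## IV. Weights with the Optimal Order

If $D=1$, small constant symmetric weights suffice. The mixing time of a reversible chain is at most a constant times its largest mean hitting time, which is $O(N^2)$ on a graph of bounded degree [12].

Let $D>1$. Choose $H$ attaining the maximum in (4), discard its components without a branch, and fix a branch $e_*\notin H$. Denote the components by $H_1,\dots,H_k$ and put $r=b_1(H)$, so that $k+r=D-1$.

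Replace each core edge by two opposite arcs. By Robbins' theorem [13], a connected bridgeless multigraph has a strongly connected orientation. We apply it first to each $H_i$ with its core edges contracted, and then to $\mathcal G$ with all the $H_i$ and all core edges contracted. This turns each branch into one arc, in such a way that $\mathcal G$ and every $H_i$ are strongly connected.

In a strongly connected digraph the directed cycles span all circulations. We can therefore fix nonnegative integer circulations $v_0,\dots,v_R$ such that:

- $v_0$ is positive on every arc of $\mathcal G$;
- for $1\le i\le k$, $v_i$ is positive exactly on the arcs of $H_i$;
- the restrictions of $v_1,\dots,v_r$ to $\mathcal B$ are linearly independent;
- $v_1,\dots,v_R$ is a basis of the circulations on the arcs of $H$.

Let $M=\lceil C_3N^{1/(2D)}\rceil$ and $K=M^2$, where $C_3$ is a large constant. The arcs receive the flux
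$$c=\sum_{i=1}^kv_i+\frac{v_0}K+\sum_{i=1}^r\alpha_iv_i,\tag{7}$$
with small parameters $\alpha_i$. This flux is the weight on each core arc and the drift on each branch. We put $\Theta_j=1$ on all links of $e_*$ except its first and last, and $\Theta_j=0$ on every other branch link. Thus $H$ carries flux of order $1$, and the rest of the network carries flux of order $1/K$.

The parameters $\alpha_i$ are used to tune the travel times
$$\tau_i=\sum_{e\in\mathcal B}v_i(e)\,n_e/c_e\asymp N\qquad(1\le i\le r).$$
By Bertrand's postulate, choose distinct primes $P_2,\dots,P_r$ with $P_i\asymp K$ for $i\le k$ and $P_i\asymp M$ for $i>k$.

**Lemma 5.** *There are parameters $\alpha_i=O(1/M)$, and integers $p_i$ not divisible by $P_i$, such that*
$$\tau_i=\frac{p_i}{P_i}\,\tau_1\qquad(2\le i\le r).\tag{8}$$
*If $C_3$ is large enough, the resulting weights satisfy $T\lesssim NK$.*

The proof is in Appendix F. The weights are balanced and bounded, so division by a constant gives $\sum_yw_{xy}\le\frac12$ for all $x$. Since $NK\asymp N^{1+1/D}$, Lemma 5 and (3) complete the proof of Theorem 1.

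**Remark 3.** The rate also holds in discrete time. Let $W$ be a doubly stochastic matrix supported on the network, with self-weights allowed, and let $\varrho(W)$ be its second largest eigenvalue modulus. If $D>1$, then
$$\max_W\,\big(1-\varrho(W)\big)\asymp N^{-1-1/D}.$$
Indeed, $L=W-I$ is admissible and $1-\varrho(W)\le\gamma$. Conversely, when $\sum_yw_{xy}\le\frac12$, Gershgorin's theorem gives $|1-\lambda_j|^2\le1-\operatorname{Re}\lambda_j$, so $W=I+L$ attains the order.

## V. Particular Topologies

Table I lists the optimal order for several networks. For cyclic $\mathcal G$ with $\beta\ge2$, the lower bound in (6) is attained whenever any two cycles meet, because then $b_0(H)\le1$. In the last row the upper bound is attained by taking $m-1$ disjoint loops as $H$.

**TABLE I.** Optimal consensus time for branches of comparable length ($m\ge2$).

| Topology | $\beta$ | $D$ | Order of $T^*$ |
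|---|---|---|---|
| Star, or any network with a tail | any | $1$ | $N^2$ |
| Cycle | $1$ | $1$ | $N^2$ |
| Cycle with one chord | $2$ | $3$ | $N^{4/3}$ |
| $K_4$, all edges branches | $3$ | $4$ | $N^{5/4}$ |
| $K_{3,3}$, all edges branches | $4$ | $5$ | $N^{6/5}$ |
| $m+1$ parallel branches | $m$ | $m+1$ | $N^{1+1/(m+1)}$ |
| $m$ loops at one agent | $m$ | $m+1$ | $N^{1+1/(m+1)}$ |
| $m$ loops at distinct agents of a connected core | $m$ | $2m-1$ | $N^{1+1/(2m-1)}$ |

*1) Symmetric Star:* The networks of [1] have tails, so directed weights cannot improve their exponent. However, joining the tips of a star with $2m$ branches in pairs produces $m$ loops at one agent. For four branches, two extra links reduce the optimal order from $N^2$ to $N^{4/3}$. By Lemma 1, symmetric weights on the new network still need order $N^2$.

*2) Cycle with Chords:* A cycle with $m$ chords, regarded as core edges, has $\beta=m+1$. Hence $m+2\le D\le2m+1$. For random chords the assumption $n_e\ge\kappa N$ holds with probability close to one when $\kappa$ is small. The theorem therefore applies to the graphs of [10].

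*3) Effect of the Lattice Core:* The last two networks in Table I have the same continuum limit, but their exponents differ for $m\ge3$. With directed weights, a core of bounded size thus affects the order of convergence of the whole system.

## VI. Conclusion

For every fixed arrangement of a core and branches of comparable length, the optimal consensus time under balanced nonnegative weights has order $N^{1+1/D}$. The optimal convergence rate has the reciprocal order, up to a logarithm when $D=1$. Directed weights improve the exponent exactly when every branch lies on a cycle and $\beta\ge2$. The optimal constants, and the case of branch lengths of different orders, are not determined here.

## Appendix A: Formulas on a Branch

For a set $J$ of agents, let $L_J$ be the corresponding principal submatrix of $L$. It generates the chain killed on leaving $J$, so $0\le e^{tL_J}\le e^{tL}$ entrywise on $J$.

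Let $J$ be an interval of interior agents of a branch. Then $-L_J$ is tridiagonal and has the same principal minors as a symmetric matrix. Its eigenvalues $\mu_i$ are therefore real, and they are positive by irreducibility. The smallest is denoted by $\mu(J)$. By Cramer's rule, each diagonal entry of $(s-L_J)^{-1}$ has the form $\sum_ir_i/(s+\mu_i)$ with $r_i\ge0$.

Let $c>0$, and let $I$ be a subpath with agents $0,\dots,m$. Inside $I$, the equation $L\psi=0$ says that $w_j(\psi_j-\psi_{j-1})+c\psi_{j-1}$ is constant. The solution with $\psi_0=0$ and $\psi_m=1$ is
$$\psi_j=\frac{1-\rho_1\cdots\rho_j}{1-\rho_I}.$$
With $\varepsilon_I=c\rho_I/(1-\rho_I)$, it satisfies
$$w_1\psi_1=c+\varepsilon_I,\qquad\Theta_m(1-\psi_{m-1})=\varepsilon_I,\qquad0\le w_j(\psi_j-\psi_{j-1})\le c+\varepsilon_I.\tag{9}$$
By (2) and the Cauchy–Schwarz inequality, $\rho_I\le\exp(-\sum_jc/w_j)\le\exp(-cm^2/N)$. Hence
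$$\varepsilon_I\le N/m^2.\tag{10}$$

Let $G=(-L_J)^{-1}$, where $J$ is the interior of $I$. An agent $j\in J$ divides $I$ into subpaths $I'$ and $I''$. Since $1/G(j,j)$ is the rate of escape from $j$ to the ends of $I$, (9) gives
$$G(j,j)=\frac1{c+\varepsilon_{I'}+\varepsilon_{I''}}.\tag{11}$$

## Appendix B: Proof of Lemma 1

On the subpath $I$, put $\pi_j=(\rho_1\cdots\rho_j)^{-1}\in[1,2]$. If $c=0$, take the whole branch and $\pi_j=1$. In both cases $\pi_{j-1}w_j=\pi_j\Theta_j$.

Choose disjoint intervals $J_1,J_2$ inside $I$, each of length $\asymp N$. The matrices $L_{J_i}$ are self-adjoint with respect to $\pi$. A tent function of slope one on $J_i$ has energy $O(N)$ by (2), and squared norm $\asymp N^3$. Thus $\mu(J_i)\le\mu$ for some $\mu\asymp N^{-2}$.

Put $t=1/(4\mu)$. Then
$$1+Ne^{-\gamma t}\ge\operatorname{tr}e^{tL}\ge2e^{-1/4}>\tfrac32,$$
which bounds $\gamma$. Also, some row of $e^{tL_{J_i}}$ has sum at least $e^{-1/4}>\frac34$. The two corresponding rows of $e^{tL}$ are at total variation distance greater than $\frac12$, so $T\ge t$. ∎

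## Appendix C: Proof of Lemma 2

Put $\mathcal T=\mathcal K+N/c_{\min}$, and suppose that $\gamma\mathcal T\to\infty$ along a sequence of networks and weights. Since $|\lambda|^{-2}=\operatorname{Re}(1/\lambda)/\operatorname{Re}\lambda$, we have
$$\sum_{j\ge2}|\lambda_j|^{-2}\le\mathcal K/\gamma.\tag{12}$$

*Step 1: Cutting the branches.* Let $\mu_0=\frac13\sqrt{\gamma/\mathcal T}$, so that $\mu_0\mathcal T\to\infty$. Scan the interior of each branch, adding agents one at a time to an interval $J$. Whenever $\mu(J)<\mu_0$, mark the last agent added and start a new interval.

If there were five marks, the five disjoint intervals ending at them would give
$$\frac5{4\mu_0^2}\le\int_0^\infty te^{-\mu_0t}\operatorname{tr}e^{tL}\,dt=\sum_j(\mu_0+\lambda_j)^{-2}\le\frac1{\mu_0^2}+\frac{\mathcal K}\gamma\le\frac{10}{9\mu_0^2},$$
which is false. So there are at most four marks.

Let $U$ consist of $\mathcal V$ and the marks. It divides the branches into *pieces* $p$, whose interiors have matrices $L_p$. All eigenvalues of $-L_p$ are at least $\mu_0$. Put
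$$G_p=(-L_p)^{-1},\qquad\chi_p(s)=\det(I+sG_p)^{-1},\qquad\theta_p=\operatorname{tr}G_p.$$
Core edges and pieces without interior have $\chi_p=1$ and $\theta_p=0$. By (11), $\theta_p\le\mathcal T$.

Pass to a subsequence on which the arrangement of pieces is fixed, $\theta_p/\mathcal T\to t_p$ and $\mathcal K/\mathcal T\to t_0$. From now on $s=z/\mathcal T$ with $z>0$ fixed. Then $-\log\chi_p(s)=(1+o(1))\,s\theta_p$.

*Step 2: Eliminating the interiors.* Give each piece a forward arc of weight $\phi_a=c+\varepsilon_p$ and a backward arc of weight $\phi_a=\varepsilon_p$. Core arcs keep their weights. Each arc inherits $\chi_a,\theta_a,t_a$ from its piece. Let $E_{uv}$ denote the matrix units. The Schur complement of $s-L$ onto $U$ is
$$B(s)=\sum_{v\in U}s\,m_v(s)E_{vv}+\sum_{a=(u,v)}\phi_a\big(E_{uu}-\chi_a(s)E_{uv}\big),\tag{13}$$
where $m_v(s)=(1+o(1))\,m_v(0)>0$.

To see this, note that at $s=0$ the formula follows from (9). The corner entries of $(s-L_p)^{-1}$ are constants divided by $\det(s-L_p)$, which gives the factors $\chi_a$. A diagonal entry of $G_p-(s-L_p)^{-1}$ equals $s\sum_ir_i/(\mu_i(s+\mu_i))$ with $r_i\ge0$ and $\mu_i\ge\mu_0$, which gives the terms $s\,m_v(s)$.

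All principal cofactors of $-L$ are equal, because its rows and columns sum to zero. Hence all principal cofactors of $B(0)$ have one value $\Delta>0$, and $\prod_{j\ge2}\lambda_j=N\Delta\prod_p\det(-L_p)$. The rows of $B(0)$ sum to zero, so every cofactor of $B(0)$ equals $\Delta$. We obtain
$$\det B(s)=N\Delta\,s\prod_{j\ge2}(1+s/\lambda_j)\prod_p\chi_p(s).$$
By (12), $\sum_{j\geq 2}|s/\lambda_j|^2\to0$. Therefore
$$\frac{\mathcal T}{N\Delta}\det B(z/\mathcal T)\longrightarrow z\exp\Big(\big(t_0-\textstyle\sum_pt_p\big)z\Big).\tag{14}$$

*Step 3: A finite expansion.* The off-diagonal entries of $B(s)$ are sums of terms $-\phi_a\chi_a$. Its row sums are sums of terms $s\,m_v$ and $\phi_a(1-\chi_a)$. By the matrix-tree theorem [14], $\det B(s)$ is a fixed polynomial with nonnegative coefficients in the nonnegative quantities $\phi_a\chi_a$, $s\,m_v$ and $\phi_a(1-\chi_a)$.

In this polynomial replace $m_v(s)$ by $m_v(0)$. Replace the pair $(\chi_a,1-\chi_a)$ by $(e^{-t_az},1-e^{-t_az})$ if $t_a>0$, and by $(1,s\theta_a)$ if $t_a=0$. Each quantity changes by a factor $1+o(1)$, so (14) also holds for the resulting function $F(z)$.

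The functions $F$ lie in the span of a fixed finite set of linearly independent functions $z^je^{-\alpha z}$. Hence the limit in (14) lies in this span, and the coefficients converge.

*Step 4: The contradiction.* Suppose that some $t_p>0$. The coefficient of the constant function in $F$ is
$$\det\Big(B(0)+\sum_{a=(u,v):\ t_a>0}\phi_aE_{uv}\Big).$$
A matrix with nonpositive off-diagonal entries and nonnegative row sums has nonnegative cofactors. So this determinant does not increase if we keep only the forward arc $a$ of $p$ in the sum, and it then equals $\phi_a\Delta\ge c_{\min}\Delta$. After the normalization in (14), the coefficient is at least $\mathcal Tc_{\min}/N\ge1$. But the corresponding coefficient of the limit is zero.

Thus all $t_p$ vanish. The limit in (14) is then a polynomial, so $t_0=0$ and $N/c_{\min}=(1-o(1))\mathcal T$.

The branch with drift $c_{\min}$, having $n$ links, contains a piece $p$ with at least $n/5$ links. At least $n/10-1$ of its agents are $n/20$ or more links away from both of its ends. The branch is not diffusive, so (11) gives $G_p(j,j)\ge1/(3c_{\min})$ at these agents. Hence $t_p>0$, a contradiction. ∎

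## Appendix D: Proof of Lemma 3

All drifts are positive, so no branch is a bridge and $\mathcal G$ is cyclic. Regard each branch as one arc with flux $c_e$, and each core edge as two arcs with their weights as fluxes. These fluxes $c_a$ form a circulation on $\mathcal V$.

For a function $h$ on $\mathcal V$ and a function $\delta$ on arcs, put
$$dh_{(u,v)}=h_v-h_u,\qquad\operatorname{div}\delta(u)=\sum_{a\text{ leaving }u}c_a\delta_a.$$
Extend $\theta\in\mathbb R^{\mathcal B}$ by zero to the core arcs. For $s>0$ define the seminorm
$$\|\theta\|_s=\min_{\delta=\theta+dh}\Big\{\max_a|\delta_a|+\Big(\frac1s\sum_ac_a\delta_a^2\Big)^{1/2}+\frac1s\sum_u|\operatorname{div}\delta(u)|\Big\}.\tag{15}$$
Let $H_s$ be the spanning subgraph of $\mathcal G$ whose edges have an arc of flux greater than $s$.

*Step 1: Passing between two scales.* Let $s<s'$, and suppose that no flux lies in $(s,s')$. Put $H=H_s$ and $\epsilon=\sqrt{s/s'}$. We claim that a subset of $[0,2\pi]^{\mathcal B}$ with $\|\cdot\|_{s'}$-diameter $O(1)$ can be divided into $O(\epsilon^{-b(H)})$ parts with $\|\cdot\|_s$-diameter $O(1)$.

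Let $Y$ be the subspace of those $\theta$ that agree on $H$ with some $dh$. It has codimension $b_1(H)$. By the usual volume bound, the set can be divided into $O(\epsilon^{-b_1(H)})$ parts of diameter less than $\epsilon$ in the quotient of $\|\cdot\|_{s'}$ by $Y$.

Let $\theta$ be the difference of two points in one part. There is a function $\delta'$ for which the expression in braces in (15), at scale $s'$, is at most $\epsilon$, and such that $\delta'-\theta=dh$ on $H$ for some $h$. Choose a root in each component of $H$, including isolated vertices, and take $h=0$ at the roots. Then $h=O(1)$.

The function $\delta=\theta+dh$ is $O(1)$ and equals $\delta'$ on $H$. Arcs outside $H$ have flux at most $s$, so
$$\sum_ac_a\delta_a^2=O(s),\qquad\sum_u|\operatorname{div}\delta(u)|=O(s/\epsilon).\tag{16}$$

For a component $A$ of $H$, let $\ell_A(\theta)=\sum c_e\theta_e$, the sum being over its branches. The flux within $H$ is balanced up to $O(s)$ at each vertex, so the sum of $c_a\,dh_a$ over the arcs of $A$ is $O(s)$. Hence
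$$\sum_{u\in A}\operatorname{div}\delta(u)=\ell_A(\theta)+O(s).$$
By (16), the linear function $\ell_A$ varies by $O(s/\epsilon)$ on each part. It vanishes if $A$ has no branch. Dividing each part into $O(\epsilon^{-b_0(H)})$ smaller ones, we may therefore assume that $|\ell_A(\theta)|\le s$ for every $A$.

Now choose $h^*$, vanishing at the roots, so that $\operatorname{div}(\delta+dh^*)=0$ at all other vertices. This problem has a unique solution because of the identity
$$-\sum_uh^*_u\operatorname{div}(dh^*)(u)=\tfrac12\sum_ac_a(dh^*_a)^2.$$
Every edge of $H$ has an arc of flux at least $s'$. The same identity and (16) thus give
$$s'\max|h^*|^2\lesssim\sum_ac_a(dh^*_a)^2\lesssim\frac s\epsilon\max|h^*|.$$
So $h^*=O(\epsilon)$, and the middle sum is $O(s)$. At the root of $A$, the divergence of $\delta+dh^*$ equals its sum over $A$, which is $\ell_A(\theta)+O(s)=O(s)$. Thus $\|\theta\|_s=O(1)$, and the claim is proved.

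*Step 2: Choosing the frequency.* The whole cube has $\|\cdot\|_{1/\kappa}$-diameter $O(1)$, as is seen by taking $h=0$. Apply Step 1 a bounded number of times, passing through the flux values between $1/\kappa$ and $g$. This divides the cube into $Z$ sets of $\|\cdot\|_g$-diameter $O(1)$, where
$$Z\lesssim\exp\Big(\frac12\int_g^{1/\kappa}b(H_s)\frac{ds}s\Big).\tag{17}$$

If a branch $e$ is a bridge of $H_s$, balance across the corresponding cut gives $s<c_e\le|\mathcal E|s$. Such values of $s$ contribute $O(1)$ to the integral. For all other $s$ the graph $H_s$ is cyclic. Then (5) gives $b(H_s)\le D+1$, and (4) gives $b(H_s)\le D-1$ when $s\ge c_{\min}$. Hence
$$Z\lesssim c_{\min}\,g^{-(D+1)/2}.\tag{18}$$

Given $\omega_0>0$, consider the points $(-j\omega_0n_e/c_e\bmod2\pi)_{e\in\mathcal B}$ for $0\le j\le Z$. Two of them lie in the same set. Their difference provides $\omega$ and $\theta$ with
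$$\omega_0\le\omega\le Z\omega_0,\qquad\omega n_e/c_e+\theta_e\in2\pi\mathbb Z,\qquad\|\theta\|_g=O(1).\tag{19}$$
Let $\delta$ attain the minimum in $\|\theta\|_g$.

*Step 3: Constructing the wave.* For antisymmetric functions $q,q'$ on the links of the network, put
$$\operatorname{Div}q(x)=\sum_yw_{xy}q_{xy},\qquad\langle q,q'\rangle=\sum_{x,y}w_{xy}q_{xy}q'_{xy}.$$
Let $q^0=1/c_e$ on each forward link of branch $e$, and $q^0=0$ on the core. Let $\nu(x)$ be half the number of branch links at $x$, so that $\nu=1$ outside $\mathcal V$. Writing $h_x=\frac12(h_x+h_y)-\frac12dh_{xy}$, we find, for every function $h$ on the agents,
$$\sum_xh_x\big(\operatorname{Div}q^0(x)-\nu(x)\big)=-\tfrac12\langle dh,q^0\rangle.$$

Taking $h=1$ shows that $Lh=\nu-\operatorname{Div}q^0$ has a solution. For this solution the left side equals $\frac12\langle dh,dh\rangle$. Thus $q^1=q^0+dh$ is orthogonal to $dh$, and
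$$\operatorname{Div}q^1=\nu,\qquad\langle q^1,q^1\rangle\le\langle q^0,q^0\rangle\le N/c_{\min}^2.$$

Let $q^2=\delta$ on the core and $q^2=\delta_e\,d\psi$ on branch $e$, where $\psi$ is the function of Appendix A for the whole branch. Since $g\ge1/N$, (9), (10) and (19) give
$$\sum_x|\operatorname{Div}q^2(x)|+\langle q^2,q^2\rangle\lesssim g.$$

By (19), the sum of $q=\omega q^1+q^2$ around every cycle lies in $2\pi\mathbb Z$. So there is a function $f$ of modulus one with $f(y)=e^{iq_{xy}}f(x)$ on every link. The inequality $|e^{iq}-1-iq|\le q^2/2$ yields
$$\sum_x|Lf-i\omega f|\le\sum_x|\operatorname{Div}q-\omega|+\tfrac12\langle q,q\rangle\lesssim g+\omega+\frac{\omega^2N}{c_{\min}^2}.$$

If $\omega\le c_{\min}\sqrt{g/N}$, this bound is at most $C_1g$, with $C_1$ independent of $\omega_0$. Take $\omega_0=3C_1g/N$. By (18),
$$\omega\le Z\omega_0\lesssim c_{\min}\sqrt{g/N}\,(Ng^D)^{-1/2}.$$
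The required inequality therefore holds when $C_2$ is large. ∎

## Appendix E: Proof of Lemma 4

Let $G_o$ be the Green matrix of the chain killed at agent $o$. The derivative of $\det(s-L)$ is the sum of the principal cofactors, and these are equal at $s=0$. Differentiating once more gives $N^{-1}\sum_o\operatorname{tr}G_o=2\mathcal K$. Choose $o$ with $\operatorname{tr}G_o\le2\mathcal K$, and let $\zeta$ be the time of the first jump into $o$.

For $x\ne o$ we have $\mathbb E_x\zeta=\sum_yG_o(x,y)\le\operatorname{tr}G_o\le2\mathcal K$. Put $m=\mathbb E_o\zeta$. The stationary distribution is uniform, so an excursion from $o$ spends mean time $m/N$ at each agent. In particular $m\le m/N+2\mathcal K$, whence $m\le\Lambda:=4\mathcal K$.

The identity $\zeta^j=j\int_0^\zeta(\zeta-t)^{j-1}dt$ and the Markov property give
$$\mathbb E_x\zeta^j\le j!\,\Lambda^j,\qquad\mathbb E_o\zeta^j\le j!\,\Lambda^{j-1}m.$$

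Put $\xi=e^{-i\omega\zeta}-1$. Dynkin's formula for $e^{-i\omega t}f$ over one excursion gives $|\mathbb E_o\xi|\le\eta m$. Therefore $\mathbb E_o|\xi|^2=-2\operatorname{Re}\mathbb E_o\xi\le2\eta m$.

The function $\Phi(s)=\mathbb E_oe^{-(i\omega+s)\zeta}-1$ is analytic for $|s|<1/\Lambda$, and
$$\Phi(s)+ms=\mathbb E_o\xi-s\,\mathbb E_o[\xi\zeta]+\mathbb E_o\big[e^{-i\omega\zeta}(e^{-s\zeta}-1+s\zeta)\big].$$
Since $\eta\Lambda\le1/50$, on the circle $|s|=2\eta$ we obtain
$$|\Phi(s)+ms|\le\eta m\big(1+4\sqrt{\eta\Lambda}+8\eta\Lambda\big)<2\eta m=|ms|.$$
By Rouché's theorem, $\Phi$ has a zero $s$ with $|s|<2\eta$. The function $u(x)=\mathbb E_xe^{-(i\omega+s)\zeta}$ then has $u(o)=1$. Conditioning on the first jump gives $Lu=(i\omega+s)u$. ∎

## Appendix F: Proof of Lemma 5

*Step 1: Tuning.* As a function of $\alpha$, the vector $\tau$ is the gradient of $\sum_{e\in\mathcal B\cap H}n_e\log c_e$. The restrictions of $v_1,\dots,v_r$ to $\mathcal B$ are independent, so on a fixed ball about $0$ this function is strongly concave with modulus $\asymp N$. Maximizing it minus a linear function shows that every vector within $O(N/M)$ of $\tau(0)$ equals $\tau(\alpha)$ for some $\alpha=O(1/M)$.

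Choose integers $p_i$, not divisible by $P_i$, within distance one of $P_i\tau_i(0)/\tau_1(0)$. Prescribing $\tau_1=\tau_1(0)$ and $\tau_i=p_i\tau_1/P_i$ gives (8).

*Step 2: Passage times.* The first and last links of every branch are one-way. At $v\in\mathcal V$ the chain therefore waits an exponential time, chooses an outgoing arc $a$ with probability $\pi_a$ proportional to $c_a$, and traverses it in an independent time. For a branch of $H$ this time has mean $(n_e-1)/c_e$ and variance $O(N)$.

Let $Y$ be the time to traverse $e_*$, let $c\asymp1/K$ be its drift, and let $G$ be the Green matrix of its interior. As in (13), $\mathbb Ee^{-sY}=\det(I+sG)^{-1}$. Thus $Y$ is a sum of independent exponential variables.

For $i\le j$, Appendix A gives $G(i,j)=1/c$ and $G(j,i)=(1+c)^{i-j}/c$. Hence
$$\sigma^2:=\operatorname{Var}Y=\operatorname{tr}G^2\asymp NK^3.$$
The density of $Y$ is log-concave, so it is unimodal and bounded by $1/\sigma$ [15, Lemma 5.5]. Consequently, for every real $u$,
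$$\|\operatorname{law}(Y)-\operatorname{law}(Y+u)\|_{\rm TV}\le|u|/\sigma.\tag{20}$$

The mean time between successive traversals of an arc $a$ is $N/c_a\lesssim NK$. This also bounds the mean time to reach the head of $a$ from its tail or its interior. Let $o$ be the head of $e_*$. By strong connectivity, the mean time to reach $o$ from any agent is at most $A/2$, for some $A\asymp NK$.

*Step 3: Traversal counts.* Start at $o$, and stop after $v_0(e_*)$ traversals of $e_*$. Let $S$ be the duration of this run, so that $\mathbb ES=NK$.

Consider integer vectors $y$ with $K\le y_i\lesssim K$ for $i\le k$ and $0\le y_i\lesssim M$ for $k<i\le R$. We claim that the probability that the run has traversal counts $x=v_0+\sum_{i\geq1}y_iv_i$ satisfies
$$\mathbb P(x)\gtrsim K^{-k}M^{-(R-k)}.\tag{21}$$

Take $x_a$ labelled copies of each arc $a$, and let $x_v$ be the resulting out-degree of $v$. By the BEST theorem [16], the number of Euler circuits ending with a specified copy of $e_*$ is $\operatorname{Arb}(x)\prod_v(x_v-1)!$. Here $\operatorname{Arb}(x)$ is the number of spanning trees directed towards a fixed root. Forgetting the labels gives
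$$\mathbb P(x)\ge\operatorname{Arb}(x)\prod_v(x_v-1)!\prod_a\frac{\pi_a^{x_a}}{x_a!}.$$

Let $a$ leave $v$. If $a$ belongs to $H$, then (7) gives $x_v\pi_a\asymp K$ and $x_a-x_v\pi_a=O(M)$. Otherwise $x_a\asymp x_v\pi_a\asymp1$. Therefore
$$\sum_ax_a\log\frac{x_a}{x_v\pi_a}\le\sum_a\frac{(x_a-x_v\pi_a)^2}{x_v\pi_a}=O(1),$$
and Stirling's formula yields
$$\mathbb P(x)\gtrsim\operatorname{Arb}(x)\prod_vx_v^{-1/2}\prod_ax_a^{-1/2}.$$

Let $H$ have $n_H$ vertices, and hence $R+n_H-k$ arcs. Contract the $H_i$, choose a directed spanning tree, and expand each $H_i$ again using its strong connectivity. This gives a directed spanning tree with $n_H-k$ arcs in $H$, so $\operatorname{Arb}(x)\gtrsim K^{n_H-k}$. Substitution proves (21).

*Step 4: Shifting the duration.* Put $\Pi=P_2\cdots P_r\asymp M^{D-3}$ and $u_0=\sum_{i=2}^rP_i\tau_i\lesssim NK$. By the Chinese remainder theorem, the sums $\sum_{i\ge2}j_ip_i/P_i$ with $0\le j_i<P_i$ represent every multiple of $1/\Pi$ modulo one. By (8), for each $u\in[u_0,u_0+A]$ there is therefore a nonnegative integer vector $j=j(u)$ with
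$$j_1\lesssim K,\qquad j_i<P_i\ \ (2\le i\le r),\qquad\Big|\sum_{i\le r}j_i\tau_i-u\Big|\le\frac{\tau_1}\Pi.$$
We set $j_i=0$ for $i>r$.

Let $\nu_y$ be the law of $S$ given the counts associated with $y$. Then $\nu_{y+j}$ is the convolution of $\nu_y$ with the law of the time $S'$ taken by $O(K)$ additional waits and traversals in $H$. Thus
$$\mathbb E|S'-u|\le\frac{\tau_1}\Pi+O(\sqrt{NK})\lesssim\sigma\Big(\frac{\sqrt N}{M^D}+\frac1K\Big).$$
This is at most $\sigma/4$ when $C_3$ and $N$ are large. Since $\nu_y$ has the law of $Y$ as a convolution factor, (20) shows that $\nu_{y+j(u)}$ is within total variation distance $\frac14$ of $\nu_y$ translated by $u$.

*Step 5: Coupling.* Let $\mathcal Y$ be the set of integer vectors with $K\le y_i<2K$ for $i\le k$ and $0\le y_i<M$ for $i>k$. Let $\nu$ be the average of $\nu_y$ over $\mathcal Y$, translated by $u_0+A$.

Start from any agent, wait for the first visit to $o$, and then perform the run of Step 3. Call the total time $\zeta$. The chain is at $o$ at time $\zeta$, and $\mathbb E\zeta\lesssim NK$.

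With probability at least $\frac12$, the first visit occurs at a time $t\le A$. Given such a $t$, take $u=u_0+A-t$. By (21), each vector in $\mathcal Y+j(u)$ occurs with probability at least $\epsilon/|\mathcal Y|$, for a constant $\epsilon>0$. By Step 4, the law of $\zeta$ therefore dominates $\epsilon/2$ times a probability measure within distance $\frac14$ of $\nu$.

For any two initial agents, the two laws of $\zeta$ thus have a common part of mass at least $\epsilon/4$. By Markov's inequality, mass at least $\epsilon/8$ of it lies in $[0,t_1]$, for some $t_1\lesssim NK$. The strong Markov property gives
$$\max_{x,x'}\|e^{t_1L}(x,\cdot)-e^{t_1L}(x',\cdot)\|_{\rm TV}\le1-\epsilon/8.$$
This quantity is submultiplicative in time, so $T\lesssim NK$. ∎
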